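\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title[MINIMAX OPTIMALITY OF REGULAR SAMPLING]{UNIVERSAL TRUNCATION ERROR LOWER BOUNDS AND THE MINIMAX OPTIMALITY OF REGULAR SAMPLING IN PALEY--WIENER CLASSES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function of the Paley--Wiener class $B^2_\sigma$, $0<\sigma\le\pi$, is to be restored at each real $x$ from $2N$ samples, taken from a fixed set of lower uniform density at most one. The nodes used may depend on $x$, derivative samples are allowed, and the method is arbitrary. We prove that, for every $N$ and every such $\sigma$, the integers minimize the worst-case error. For $\sigma=\pi$ the minimum is attained by the time shifted Whittaker--Kotel'nikov--Shannon (WKS) sum. In the Bernstein classes $B^q_\sigma$, $1<q<\infty$, the integers are optimal up to a factor depending only on $q$. We also bound from below the $\ell^p$ tails, $1/p+1/q=1$, of the sampling functions in any expansion of $B^q_\pi$ on a separated set of lower density at most one. The sinc functions attain this bound when $p\le\pi^2(N+1/2)^2-1$.
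\end{abstract}

\maketitle

\section{\bf Introduction}

Let $B^q_\sigma$ be the Bernstein class of entire functions of exponential type at most $\sigma$ which belong to $L^q(\R)$. Throughout, $1<p,q<\infty$ and $p^{-1}+q^{-1}=1$. A sampling formula on a set $\mathfrak T\subset\R$ is an expansion
\begin{equation}\label{formula}
f(x)=\sum_{t\in\mathfrak T}f(t)S(x,t)\qquad \big(f\in B^q_\pi,\ x\in\R\big).
\end{equation}
The WKS formula has $\mathfrak T=\Z$ and $S(x,n)=\sinc(x-n)$, where $\sinc x=\sin(\pi x)/(\pi x)$. Its time shifted truncation keeps the $2N$ nodes nearest to $x$.

Olenko and Pog\'any \cite{OP} obtained error bounds for this truncation which are uniform in $x$ and require no decay rate of $f$. Their main tool \cite[Theorem 4]{OP} is the identity
\begin{equation}\label{OP}
\sup_x\sum_{|n-x|>N}|\sinc(x-n)|^p=2\Big(\frac2\pi\Big)^p\lambda(p;N),
\end{equation}
valid for $N\ge1$ and $p\le\pi^2(N+1/2)^2-1$, where
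\[
\lambda(p;N):=\sum_{j\ge1}\big(2(N+j)-1\big)^{-p}.
\]
For $q=2$ the resulting error bound $\big(8\pi^{-2}\lambda(2;N)\big)^{1/2}\|f\|_2$ is sharp \cite{OP2}. Upper bounds for irregular sets are given in \cite{OP3}.

In these results the nodes and the method are prescribed. We ask whether any other scheme, with the same sampling rate and the same number of terms, can do better.

By a \emph{sampling set} we mean a locally finite multiset $\mathfrak T\subset\R$. A node $t$ of multiplicity $m$ supplies $f(t),\dots,f^{(m-1)}(t)$, and nodes and zeros are always counted with multiplicity. The lower uniform density is
\[
D^-(\mathfrak T):=\liminf_{L\to\infty}\ \inf_{y\in\R}\frac{\#(\mathfrak T\cap[y,y+L])}{L}.
\]
For a finite multiset $J$, the least error with which $f(x)$ can be restored from the data $f|_J$ on the unit ball of $B^q_\sigma$, by any method, is
\[
e_{q,\sigma}(x;J):=\sup\big\{|f(x)|:\ f\in B^q_\sigma,\ \|f\|_q\le1,\ f|_J=0\big\},
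\]
and a linear method attains it \cite{MR}. The best universal truncation error bound available on $\mathfrak T$ is therefore
\[
E_{q,\sigma}(\mathfrak T,N):=\sup_{x\in\R}\ \inf_{J\subset\mathfrak T,\ \#J\le2N}e_{q,\sigma}(x;J).
\]

Our main result, Theorem \ref{main}, is that
\[
\min_{D^-(\mathfrak T)\le1}E_{2,\sigma}(\mathfrak T,N)=E_{2,\sigma}(\Z,N)
\qquad\big(N\ge1,\ 0<\sigma\le\pi\big).
\]
Thus, at or above the Nyquist rate, no jittered, bunched or derivative sampling scheme of the same density improves on regular sampling. For $q\ne2$ we prove this up to a factor independent of $N$ and $\sigma$. Theorem \ref{tails} shows that the right-hand side of \eqref{OP} is a lower bound for every formula \eqref{formula} on a separated set with $D^-\le1$.

Optimal methods for given nodes go back to Yen \cite{Yen}, and Huang and Zhang \cite{HZ} recently studied the sharp rate of the optimal error for oversampled regular nodes. Optimal nodes for a single bounded time interval were found by Melkman \cite{Mel}. The density theorems of Beurling and Landau \cite{Lan} concern stable restoration from all the samples. The closest exact optimality theorem for equidistant nodes known to us is that of de Boor and Pinkus \cite{BP}: such nodes minimize the Lebesgue constant of trigonometric interpolation. The case $N=0$ of Theorem \ref{tails} is an $\ell^p$ analogue on the line, proved by a different method.

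In Section 2 we find a point $x$ at which any $2N$ nodes can be completed to the zero set of a bounded function peaking at $x$, with the added zeros at mutual distances at least one. The error is then bounded below by a quantity depending on the added zeros alone. In Section 3 we show that this quantity is smallest for a lattice with a single hole. Section 4 contains the main theorems.

\section{\bf Bounded entire functions with prescribed zeros}

We use the following classical facts; see \cite{Boas,Lev}. If $T$ is $\delta$-separated, the Plancherel--P\'olya inequality $\|f|_T\|_q\le C(q,\delta)\|f\|_q$ holds on $B^q_\pi$. On translates of $\Z$ the reverse inequality and the WKS expansion also hold. We write $P_q$ for the best constant in $\|f|_\Z\|_q\le P_q\|f\|_q$, so that $P_2=1$.

Let $\Omega$ be the set of real entire functions $\omega$ of type at most $\pi$ such that $|\omega|\le\omega(0)=1$ on $\R$. These functions satisfy $|\omega(z)|\le e^{\pi|\im z|}$, so $\Omega$ is compact under locally uniform convergence. They also satisfy the Duffin--Schaeffer inequality \cite[\S11.4]{Boas}
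\begin{equation}\label{DS}
\omega(x)^2+\pi^{-2}\omega'(x)^2\le1\qquad(x\in\R).
\end{equation}
In particular, a real zero of $\omega$ lies at distance at least $1/2$ from every real point where $|\omega|=1$.

\begin{lemma}\label{local}
Let $D^-(\mathfrak T)\le1$ and $\varepsilon,R>0$. There are $y\in\R$ and a real entire function $\omega$ of type at most $(1+\varepsilon)\pi$ which vanishes on $(\mathfrak T-y)\cap[-R,R]$ and satisfies $|\omega|\le\omega(0)=1$ on $\R$.
\end{lemma}

\begin{proof}
There is a closed interval $I$ of length $L+2R$ containing $n$ nodes, where $n+1\le(1+\varepsilon)L$. We may assume that $I$ is centred at $0$. Put
\[
\omega_0(z)=\sinc(z/L)\prod_{t\in\mathfrak T\cap I}\sin\frac{\pi(z-t)}L .
\]
Its type is $\pi(n+1)/L$. The function $|x\,\omega_0(x)|$ is $L$-periodic, so $|\omega_0|$ attains its supremum over $\R$ at some $y\in[-L/2,L/2]$. Since $[y-R,y+R]\subset I$, we can take $\omega(z)=\omega_0(y+z)/\omega_0(y)$.
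\end{proof}

Suppose that $\omega\in\Omega$ is nonconstant and has only real zeros. By Cartwright's theorem there are infinitely many on each half-axis. List them in nondecreasing order as $x_k$, $k\in\Z+\frac12$, with $x_{-1/2}<0<x_{1/2}$, and put
\[
M_n=\max\{|\omega(x)|:\ x_{n-1/2}\le x\le x_{n+1/2}\}\qquad(n\in\Z).
\]
The function $\omega$ belongs to the Laguerre--P\'olya class. By the MacLane--Vinberg representation \cite[\S2]{EY}, the branch of $\log\omega$ vanishing at $0$ maps the upper half-plane $\mathbb C_+$ conformally onto the comb
\begin{equation}\label{comb}
\mathbb C\setminus\bigcup_{n\in\Z}\{u-i\pi n:\ u\le\log M_n\}.
\end{equation}
The interval $(x_{n-1/2},x_{n+1/2})$ corresponds to the $n$th slit, which is absent when $M_n=0$. Comparing such a map with that of the extremal function is a known way to obtain Bernstein-type inequalities; see \cite{Dub}. We need two consequences.

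\begin{lemma}\label{pick}
Let $\omega\in\Omega$ be nonconstant and have only real zeros.
\begin{itemize}
\item[a)] If $x_k$ and $x_l$ are simple zeros, then
\[
(x_k-x_l)^2\,|\omega'(x_k)\,\omega'(x_l)|\le\pi^2(k-l)^2 .
\]
\item[b)] If $\omega$ has type exactly $\pi$ and $M_n=1$ for all large $|n|$, then there is $d\in\R$ such that $x_k=k+d+o(1)$ as $|k|\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $M_n\le1$, the comb \eqref{comb} contains the comb of $\cos\pi w$. Hence
\[
Z(w)=(\log\omega)^{-1}(\log\cos\pi w)
\]
maps $\mathbb C_+$ analytically into itself, and $\omega(Z(w))=\cos\pi w$.

Let $x_k$ be simple. Near $w=k$ the last equation has an analytic solution taking the value $x_k$ at $k$. This solution is real and increasing on the real axis, and along it the chosen branches of the two logarithms agree. It therefore continues $Z$, and $Z'(k)=\pi/|\omega'(x_k)|$. The Schwarz--Pick lemma gives
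\[
\bigg|\frac{Z(w_1)-\overline{Z(w_2)}}{w_1-\overline{w_2}}\bigg|^2
\le\frac{\im Z(w_1)}{\im w_1}\cdot\frac{\im Z(w_2)}{\im w_2}.
\]
Letting $w_1\to k$ and $w_2\to l$ proves a).

In case b) the two combs have the same $n$th slit for large $|n|$. Thus $\im Z$ vanishes on $\R$ outside a compact set, and $Z$ extends there by reflection. The measure in the Nevanlinna representation of $Z$ has compact support, so
\[
Z(w)=cw+d+O(1/w)\qquad(w\to\infty)
\]
with $c\ge0$ and $d\in\R$. The values $x_k=Z(k)$, $|k|$ large, are unbounded, so $c>0$. Near infinity $\omega(z)=\cos\pi Z^{-1}(z)$. Hence $\omega$ has type $\pi/c$, and $c=1$.
\end{proof}

For $N\ge1$ let $\mathcal T_N$ be the class of sequences
\[
T=\{\dots<t_{-2}<t_{-1}<t_1<t_2<\dots\}
\]
whose gaps are all at least $1$ and which satisfy, for some $b\in\R$,
\begin{equation}\label{class}
t_{\pm j}=b\pm\big(N+j-\tfrac12\big)+o(1)\qquad(j\to\infty).
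\end{equation}
The model is the lattice with a hole,
\[
T_N:=\big(\Z+\tfrac12\big)\setminus J_N,\qquad
J_N:=\big\{\pm\tfrac12,\dots,\pm(N-\tfrac12)\big\}.
\]

\begin{theorem}\label{cheb}
Let $J$ be a multiset of $2N$ real points on which some function of $\Omega$ vanishes. Then there is $\omega\in\Omega$ whose zeros consist exactly of $J$ together with a sequence $T\in\mathcal T_N$ for which $t_{-1}<0<t_1$.
\end{theorem}

\begin{proof}
By compactness, among the functions of $\Omega$ vanishing on $J$ there is one, $\omega$, that minimizes $\omega''(0)$. Its type is exactly $\pi$, for otherwise $\omega(z)\cos\varepsilon z$ would give a smaller value. Put $h(z)=\omega(z)/\prod_{s\in J}(z-s)$.

Suppose that $h$ is divisible by $Q(z)=(z-\alpha)(z-\beta)$, where either $\beta=\bar\alpha\notin\R$, or $\alpha\le\beta$ are real and $|\omega|<1$ on $[\alpha,\beta]$. In both cases $Q(0)>0$. The entire function
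\[
\omega_\varepsilon(z)=\omega(z)\big(1-\varepsilon z^2/Q(z)\big)
\]
vanishes on $J$, and $\omega_\varepsilon''(0)=\omega''(0)-2\varepsilon/Q(0)$.

In the real case let $U$ be a compact neighbourhood of $[\alpha,\beta]$ on which $|\omega|<1$. In the nonreal case let $U$ be empty. On $\R\setminus U$ the function $x^2/Q(x)$ is nonnegative and bounded, so $|\omega_\varepsilon|\le|\omega|$ there for small $\varepsilon>0$. On $U$ we have $|\omega_\varepsilon|<1$ for small $\varepsilon$, by uniform convergence. Thus $\omega_\varepsilon\in\Omega$, contrary to minimality.

It follows that the zeros of $h$ are real and simple, and that between any two of them there is a point where $|\omega|=1$. By \eqref{DS} they are $1$-separated. Denote them by $t_{\pm j}$, with $t_{-1}<0<t_1$. We have $M_n=1$ for large $|n|$, so Lemma \ref{pick} b) applies. If $J$ has $m_+$ positive and $m_-$ negative points, then for large $j$
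\[
t_j=x_{j-1/2+m_+},\qquad t_{-j}=x_{-j+1/2-m_-}.
\]
Since $m_++m_-=2N$, this gives \eqref{class} with $b=d+(m_+-m_-)/2$.
\end{proof}

For $\gamma\in\ell^q(T)$ put
\[
g_\gamma(z)=\sum_{t\in T}\frac{\gamma_t}{t-z}.
\]
For $q=2$, the next lemma combines \eqref{DS} with the orthogonality of reproducing kernels in a de Branges space \cite{dB}.

\begin{lemma}\label{norm}
There are constants $K_q$, with $K_2=1$, such that the following holds. If $\omega\in\Omega$ has only real zeros and vanishes on a $1$-separated set $T$, then $\omega g_\gamma\in B^q_\pi$ and $\|\omega g_\gamma\|_q\le\pi K_q\|\gamma\|_q$ for all $\gamma\in\ell^q(T)$.
\end{lemma}

\begin{proof}
It suffices to consider real, finitely supported $\gamma$.

Let $q=2$. The function $m=-\omega'/(\pi\omega)$ maps $\mathbb C_+$ into itself, so $u=-1/(m+i)$ is analytic and bounded in the closed upper half-plane. On $\R$, \eqref{DS} gives
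\[
\im u=\frac{\omega^2}{\omega^2+\pi^{-2}\omega'^2}\ge\omega^2 .
\]
At a zero $t$ of multiplicity $\nu_t$ we have $u(z)\sim\pi(z-t)/\nu_t$. Thus $g_\gamma^2u$ has simple poles with residues $\pi\gamma_t^2/\nu_t$, and it is $O(|z|^{-2})$ in $\mathbb C_+$. Its principal value integral over $\R$ equals $\pi i$ times the sum of these residues. Taking imaginary parts,
\[
\int_\R\omega^2g_\gamma^2\,{\rm d}x\le\int_\R g_\gamma^2\im u\,{\rm d}x
=\pi^2\sum_t\frac{\gamma_t^2}{\nu_t}\le\pi^2\|\gamma\|_2^2 .
\]

For general $q$ fix a smooth $\psi$ supported in $[-\frac12,\frac12]$ with $\int\psi=1$, and let $H\psi(x)={\rm p.v.}\int\psi(y)(x-y)^{-1}{\rm d}y$. For $t\in T$ we have $|\omega(x)|\le\min(1,\pi|x-t|)$, and hence
\[
|\omega(x)|\,\Big|\frac1{x-t}-H\psi(x-t)\Big|\le\frac C{1+(x-t)^2}.
\]
M.~Riesz's theorem bounds the $L^q$ norm of $H\big(\sum_t\gamma_t\psi(\cdot-t)\big)$ by $C_q\|\gamma\|_q$. H\"older's inequality and the separation of $T$ give a bound of the same form for the remainder.
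\end{proof}

\section{\bf On minima of $\sum|(t-a)^{-1}-v(t)|^p$ and their properties}

Fix $N\ge1$ and $0\le\tau<\pi$, and note that $B^p_0=\{0\}$. For $T\in\mathcal T_N$ and $a\in(t_{-1},t_1)$ define
\[
\Phi(T,a):=\inf_{v\in B^p_\tau}\bigg(\sum_{t\in T}\Big|\frac1{t-a}-v(t)\Big|^p\bigg)^{1/p},
\qquad \Phi_N:=\Phi(T_N,0).
\]
Let $\Gamma(T)$ be the set of $\gamma\in\ell^q(T)$ such that $\sum_t\gamma_tv(t)=0$ for all $v\in B^p_\tau$. By the Hahn--Banach theorem,
\begin{equation}\label{dual}
\Phi(T,a)=\max\big\{|g_\gamma(a)|:\ \gamma\in\Gamma(T),\ \|\gamma\|_q\le1\big\}.
\end{equation}

\begin{lemma}\label{basic}
The function $\Phi$ is positive. It is jointly continuous, the distance between sequences being $\sup_j|t_j-t_j'|$. The infimum is attained at a unique $v$, which is real. Put
\[
\chi(z)=1-(z-a)v(z),\quad r_t=\frac{\chi(t)}{t-a},\quad
\mu_t=|r_t|^p,\quad\gamma_t=|r_t|^{p-1}\operatorname{sgn}r_t .
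\]
Then $\gamma\in\Gamma(T)$, the function $\chi$ has only real zeros, and
\begin{equation}\label{product}
\chi(z)g_\gamma(z)=\sum_{t\in T}\mu_t\,\frac{t-a}{t-z}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T,T'$ be increasing $1$-separated sequences at distance $\eta$. Their convex combinations are $1$-separated. The Plancherel--P\'olya inequality for $v'$ and Bernstein's inequality therefore give
\begin{equation}\label{pert}
\big\|v|_T-v|_{T'}\big\|_p\le C\eta\|v\|_p\qquad(v\in B^p_\tau).
\end{equation}
Apply this to the far part of $T$ and the lattice in \eqref{class}. We obtain
\[
\|v\|_p\le C\|v|_T\|_p+C\sum_{k\in F}|v(k)|
\]
for some finite set $F$. Since $\tau<\pi$, Jensen's formula shows that no nonzero function of type at most $\tau$ with polynomial growth on $\R$ vanishes on $T$. In particular $v\mapsto v|_T$ is injective, and the usual compactness argument removes the finite sum:
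\[
\|v\|_p\le C_T\|v|_T\|_p .
\]
By \eqref{pert} this constant is locally uniform in $T$. Hence minimizers exist and are locally bounded, and \eqref{pert} yields continuity. Strict convexity makes the minimizer unique, and therefore real. Also $\Phi>0$, because $\chi$ cannot vanish on all of $T$.

The first variation gives $\gamma\in\Gamma(T)$. Pairing $\gamma$ with the function $t\mapsto(\chi(t)-\chi(z))/(t-z)$, which belongs to $B^p_\tau$, gives \eqref{product}. With $\zeta=1/(z-a)$, the right-hand side of \eqref{product} equals
\[
\zeta\sum_t\frac{\mu_t}{\zeta-(t-a)^{-1}} .
\]
For nonreal $z$ the last sum has nonzero imaginary part, so $\chi(z)\ne0$.
\end{proof}

\begin{lemma}\label{regular}
For the lattice with a hole,
\begin{align}
\Phi(T_N,a)&\ge\Phi_N&&\big(|a|<N+\tfrac12\big),\label{centre}\\
\cos(\pi a)\,\Phi(T_N,a)&\le\kappa_p\Phi_N&&\big(|a|\le\tfrac12\big),\label{mid}
\end{align}
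where $\kappa_2=1$ and $\kappa_p=3/2$ for $p\ne2$.
\end{lemma}

\begin{proof}
Take $\chi,\mu,\gamma$ from Lemma \ref{basic} for the pair $(T_N,0)$. By uniqueness $\chi$ is even, so \eqref{product} becomes
\begin{equation}\label{even}
\chi(z)g_\gamma(z)=2\sum_{j\ge1}\mu_{t_j}\frac{t_j^2}{t_j^2-z^2},\qquad t_j=N+j-\tfrac12 .
\end{equation}
The right-hand side is positive on $[0,t_1)$ and has positive derivative on $(0,\infty)$ away from its poles. Every zero of $\chi$ is a zero of this function, because $\gamma_t=0$ whenever $\chi(t)=0$. Hence the positive zeros $z_1<z_2<\cdots$ of $\chi$, if there are any, are simple and satisfy $z_j>t_j$. By Hadamard's theorem $\chi(z)=\prod(1-z^2/z_j^2)$. Thus
\begin{equation}\label{chi}
0<\prod_{j\ge1}(1-a^2/t_j^2)\le\chi(a)\le1\qquad(|a|<t_1).
\end{equation}
By \eqref{even} and \eqref{chi}, $g_\gamma(a)\ge\sum_t\mu_t=\Phi_N^p$. Since $\|\gamma\|_q=\Phi_N^{p-1}$, \eqref{dual} gives \eqref{centre}.

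In \eqref{mid} we may assume $|a|<1/2$. The product formula for the cosine and \eqref{chi} give $\cos(\pi a)/\chi(a)\le1-4a^2$. The function $\chi(z)/\big(\chi(a)(z-a)\big)$ has the form $(z-a)^{-1}-v(z)$ with $v\in B^p_\tau$. Therefore
\[
\big(\cos(\pi a)\,\Phi(T_N,a)\big)^p\le(1-4a^2)^p\sum_t\mu_t\,|1-a/t|^{-p}.
\]
As $|a/t|\le1/3$, this is at most $(3/2)^p\Phi_N^p$. For $p=2$, average the terms with $t$ and $-t$, and put $u=a^2/t^2\le4a^2/9$. The factor multiplying $\mu_t$ becomes
\[
\frac{1+u}{(1-u)^2}\le\frac1{1-3u}\le\frac1{1-4a^2},
\]
which proves \eqref{mid} with $\kappa_2=1$.
\end{proof}

The next proof moves the zeros of $\chi$ together with the nodes, as in the classical proof of the Remez inequality \cite[\S5.1]{BE}. Here the point $a$ must move as well, at a speed determined by the weights $\mu_t$.

\begin{theorem}\label{rearr}
For all $T\in\mathcal T_N$ and $a\in(t_{-1},t_1)$ we have $\Phi(T,a)\ge\Phi_N$.
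\end{theorem}

\begin{proof}
Fix $n\ge1$. For $0\le s\le t_{n+1}-t_n-1$, let $T(s)\in\mathcal T_N$ be obtained by moving $t_1,\dots,t_n$ to the right by $s$. Put
\[
\Psi(s)=\min_{a\le a'\le a+s}\Phi(T(s),a').
\]
We claim that $\Psi$ is nonincreasing. It is continuous, so it suffices to show that its upper right derivative is nowhere positive.

Fix $s$ below the right endpoint, and translate the line so that a minimizing $a'$ is $0$. Take $\chi,r_t,\mu_t$ from Lemma \ref{basic} for this configuration. Let $c$ be the current position of $t_n$, and put
\[
B=(0,c],\qquad\theta=\sum_{t\in B}\mu_t\Big/\sum_t\mu_t\ \in[0,1].
\]
Write $\chi=\chi_1\chi_2$, where $\chi_1$ is a polynomial whose zeros are exactly those of $\chi$ in $B$. For small $\varepsilon\ge0$ define
\[
\widetilde\chi_\varepsilon(z)=\chi_1(z-\varepsilon)\chi_2(z),\quad
t^\varepsilon=t+\varepsilon\mathbf 1_B(t),\quad
r_t(\varepsilon)=\frac{\widetilde\chi_\varepsilon(t^\varepsilon)}
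{\widetilde\chi_\varepsilon(\theta\varepsilon)\,(t^\varepsilon-\theta\varepsilon)} .
\]
The quotient $\widetilde\chi_\varepsilon/\chi$ is rational and tends to $1$ at infinity. So the sequence $r_t(\varepsilon)$ is admissible in the definition of $\Phi(T(s+\varepsilon),\theta\varepsilon)$, and
\[
\Psi(s+\varepsilon)^p\le F(\varepsilon):=\sum_t|r_t(\varepsilon)|^p,\qquad F(0)=\Psi(s)^p .
\]
If $r_t=0$, then $r_t(\varepsilon)=0$. For the other nodes, the ratios $r_t(\varepsilon)/r_t$ have derivatives bounded uniformly in $t$, so $F$ may be differentiated termwise.

Put $L_i=\chi_i'/\chi_i$ and $L=L_1+L_2$. For $r_t\ne0$, direct differentiation gives
\[
\frac{r_t'(0)}{r_t}=\big(\mathbf 1_B(t)-\theta\big)\Big(L(0)-\frac1t\Big)+
\begin{cases}L_2(t)-L_2(0),&t\in B,\\ L_1(0)-L_1(t),&t\notin B.\end{cases}
\]
All zeros of $\chi$ are real, and Hadamard's theorem gives
\[
L_i(t)-L_i(0)=\sum_{\chi_i(z)=0}\frac t{z(t-z)} .
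\]
The summand is negative if $t\in B$ and $z\notin B$. It is positive if $t\notin B$ and $z\in B$. Hence the last term in the formula for $r_t'(0)/r_t$ is nonpositive in both cases. By the choice of $\theta$ we have $\sum_t\mu_t(\mathbf 1_B(t)-\theta)=0$, so the constant $L(0)$ may be replaced by $1/c$ after summation. We obtain
\[
F'(0)\le p\sum_t\mu_t\big(\mathbf 1_B(t)-\theta\big)\Big(\frac1c-\frac1t\Big)\le0,
\]
since $1/t\ge1/c$ exactly when $t\in B$. This proves the claim.

Thus the gap $(t_n,t_{n+1})$ can be reduced to length $1$ without increasing $\Phi$, and without decreasing the distance from the evaluation point to either end of the central gap. By reflection, the same holds for $(t_{-n-1},t_{-n})$. Do this successively for $n=1,2,\dots$. By \eqref{class}, the resulting sequences converge uniformly to $b+T_N$. A subsequence of the evaluation points converges to some $b+a_\infty$ with $|a_\infty|<N+\frac12$. Continuity and \eqref{centre} give
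\[
\Phi(T,a)\ge\Phi(T_N,a_\infty)\ge\Phi_N .\qedhere
\]
\end{proof}

\section{\bf Lower bounds for arbitrary sampling sets}

Let $0<\sigma\le\pi$, and use the notation of Section 3 with $\tau=\pi-\sigma$. We first compare finite sets of nodes.

\begin{theorem}\label{compare}
Let $J$ be a multiset of $2N$ real points, $N\ge1$, on which some function of $\Omega$ vanishes. Then
\begin{equation}\label{comp1}
e_{q,\sigma}(0;J_N)\le K_qP_q\;e_{q,\sigma}(0;J).
\end{equation}
Moreover,
\begin{equation}\label{comp2}
\sup_{|a|\le1/2}e_{q,\sigma}(a;J_N)\le\kappa_pK_qP_q\;e_{q,\sigma}(0;J_N).
\end{equation}
For $q=2$ both constants equal $1$.
\end{theorem}

\begin{proof}
Take $\omega$ and $T$ from Theorem \ref{cheb}, and let $\gamma\in\Gamma(T)$. By Lemma \ref{norm}, $f=\omega g_\gamma$ belongs to $B^q_\pi$, and it vanishes on $J$. Pairing $\gamma$ with $t\mapsto(1-e^{\pm i\tau(z-t)})/(t-z)$ gives
\[
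g_\gamma(z)=\sum_t\frac{\gamma_t\,e^{\pm i\tau(z-t)}}{t-z}.
\]
Hence $|g_\gamma(z)|\le Ce^{-\tau|\im z|}$ for $|\im z|\ge1$, and so $f\in B^q_\sigma$. Since $f(0)=g_\gamma(0)$, Lemma \ref{norm}, formula \eqref{dual} and Theorem \ref{rearr} yield
\begin{equation}\label{lower}
e_{q,\sigma}(0;J)\ge\frac{\Phi(T,0)}{\pi K_q}\ge\frac{\Phi_N}{\pi K_q}.
\end{equation}

Conversely, let $f\in B^q_\sigma$ vanish on $J_N$. Its WKS expansion on $\Z+\frac12$ reads
\[
f(z)=\cos(\pi z)\,g_\gamma(z),\qquad\gamma_t=\pi^{-1}f(t)\sin\pi t\quad(t\in T_N).
\]
For $v\in B^p_\tau$ the product $fv$ is integrable and has type at most $\pi$. Its Fourier transform therefore vanishes at all odd multiples of $\pi$, and Poisson summation gives $\sum_t\gamma_tv(t)=0$. Thus $\gamma\in\Gamma(T_N)$. Also $\pi\|\gamma\|_q\le P_q\|f\|_q$. By \eqref{dual},
\begin{equation}\label{upper}
e_{q,\sigma}(a;J_N)\le\pi^{-1}P_q\cos(\pi a)\,\Phi(T_N,a)\qquad\big(|a|\le\tfrac12\big).
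\end{equation}

Inequality \eqref{upper} at $a=0$ and \eqref{lower} prove \eqref{comp1}. Since $\cos\pi z\in\Omega$, \eqref{lower} also applies to $J=J_N$. Together with \eqref{upper} and \eqref{mid}, this proves \eqref{comp2}.
\end{proof}

\begin{theorem}\label{main}
Let $N\ge1$ and $0<\sigma\le\pi$, and let $\mathfrak T$ be a sampling set with $D^-(\mathfrak T)\le1$. Then
\begin{equation}\label{exact}
E_{2,\sigma}(\mathfrak T,N)\ge E_{2,\sigma}(\Z,N)=e_{2,\sigma}\big(\tfrac12;\{1-N,\dots,N\}\big).
\end{equation}
In particular,
\begin{equation}\label{nyq}
\min_{D^-(\mathfrak T)\le1}E_{2,\pi}(\mathfrak T,N)=\Big(\frac8{\pi^2}\,\lambda(2;N)\Big)^{1/2},
\end{equation}
and the time shifted WKS sum attains this value. For every $1<q<\infty$ there is $c_q>0$, depending only on $q$, such that
\[
E_{q,\sigma}(\mathfrak T,N)\ge c_q\,E_{q,\sigma}(\Z,N).
\]
\end{theorem}

\begin{proof}
Given $\varepsilon,R>0$, take $y$ and $\omega$ from Lemma \ref{local}, and put $\rho=1+\varepsilon+N/R$. Let $J\subset\mathfrak T$ have at most $2N$ points. Enlarge $J-y$ to a multiset $J'$ of exactly $2N$ points by adding points outside $[-R,R]$. The function
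\[
\omega(z)\prod_{s\in J',\ |s|>R}\cos\frac{\pi z}{2s}
\]
vanishes on $J'$, has type at most $\rho\pi$, and attains its maximum modulus on $\R$, equal to $1$, at the origin. So some function of $\Omega$ vanishes on $\rho J'$.

If $f\in B^q_{\sigma/\rho}$ vanishes on $\rho J'$, then $f(\rho(z-y))$ belongs to $B^q_\sigma$, vanishes on $J$, and has norm at most $\|f\|_q$. By \eqref{comp1},
\[
e_{q,\sigma}(y;J)\ge e_{q,\sigma/\rho}(0;\rho J')\ge(K_qP_q)^{-1}e_{q,\sigma/\rho}(0;J_N).
\]
The point $y$ does not depend on $J$, so the last expression is a lower bound for $E_{q,\sigma}(\mathfrak T,N)$.

Now let $\rho\downarrow1$. If $f\in B^q_\sigma$ vanishes on $J_N$, then $f(\cdot/\rho)\to f$ in $L^q$. The values of $f(\cdot/\rho)$ on $J_N$ tend to zero, and they can be removed using fixed interpolating functions from $B^q_{\sigma/2}$. Hence $e_{q,\sigma/\rho}(0;J_N)\to e_{q,\sigma}(0;J_N)$, and
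\begin{equation}\label{g1}
E_{q,\sigma}(\mathfrak T,N)\ge(K_qP_q)^{-1}e_{q,\sigma}(0;J_N).
\end{equation}

Every $x$ lies within $1/2$ of some $k\in\Z+\frac12$, and $k+J_N\subset\Z$. So \eqref{comp2} gives
\begin{equation}\label{g2}
E_{q,\sigma}(\Z,N)\le\kappa_pK_qP_q\;e_{q,\sigma}(0;J_N).
\end{equation}
This proves the last assertion with $c_q=\kappa_p^{-1}(K_qP_q)^{-2}$. For $q=2$ all these constants are $1$, and \eqref{g1} with $\mathfrak T=\Z$ shows that \eqref{g2} is an equality. This proves \eqref{exact}.

Finally, the functions $\sinc(\cdot-n)$ form an orthonormal basis of $B^2_\pi$. For a set $J\subset\Z$, both $e_{2,\pi}(x;J)^2$ and the squared worst-case error of the WKS sum over $J$ therefore equal $\sum_{n\notin J}\sinc^2(x-n)$. Now \eqref{nyq} and the statement about the WKS sum follow from \eqref{exact} and \eqref{comp2}.
\end{proof}

\begin{remark}
\textit{The lower bounds also hold when each node is chosen after the previous samples have been seen. It suffices to apply them to the nodes which the method selects for $f=0$.}
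\end{remark}

\begin{corollary}
Let $\mathfrak T_1,\dots,\mathfrak T_d$ have lower uniform densities at most $1$. Suppose that $f\in L^2(\R^d)$, of exponential type at most $\pi$ in each variable, is restored at $\mathbf x$ from its samples on $J_1\times\dots\times J_d$, where $J_j\subset\mathfrak T_j$ may depend on $\mathbf x$ and $\#J_j\le2N_j$, $N_j\ge1$. For every method, the supremum of the error over $\mathbf x$ and $\|f\|_2\le1$ is at least
\[
\bigg(1-\prod_{j=1}^d\Big(1-\frac8{\pi^2}\lambda(2;N_j)\Big)\bigg)^{1/2}.
\]
This equals the upper bound for the regular WKS sum in {\rm\cite[Theorem 1]{OP2}}.
\end{corollary}

\begin{proof}
The least error at $\mathbf x$ is the distance from the reproducing kernel at $\mathbf x$ to the span of the sampling functionals. Both are tensor products, so the squared distance is $1-\prod_j\big(1-e_{2,\pi}(x_j;J_j)^2\big)$. Apply \eqref{nyq} in each variable.
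\end{proof}

\begin{corollary}
Let $\xi$ be a centred stationary process with covariance $\sin(\sigma u)/(\pi u)$, $0<\sigma\le\pi$. Among the sampling sets with $D^-\le1$, the integers minimize the supremum over $x$ of the least mean square error of linear estimation of $\xi(x)$ from $2N$ samples.
\end{corollary}

\begin{proof}
The covariance is the reproducing kernel of $B^2_\sigma$. So the least mean square error with nodes $J$ is $e_{2,\sigma}(x;J)^2$.
\end{proof}

We now return to \eqref{OP}. Here the constant is exact for $p\ne2$ as well.

\begin{theorem}\label{tails}
Let $1<p<\infty$ and $N\ge0$. Suppose that \eqref{formula} holds on a separated set $\mathfrak T$ with $D^-(\mathfrak T)\le1$. For any choice of sets $\mathfrak J_x\subset\mathfrak T$ with $\#\mathfrak J_x\le2N$,
\begin{equation}\label{lp}
\sup_{x\in\R}\sum_{t\in\mathfrak T\setminus\mathfrak J_x}|S(x,t)|^p\ge2\Big(\frac2\pi\Big)^p\lambda(p;N).
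\end{equation}
The WKS formula, with $\mathfrak J_x$ the $2N$ nearest nodes, gives equality if $N\ge1$ and $p\le\pi^2(N+1/2)^2-1$, and also if $N=0$ and $p\le2$.
\end{theorem}

\begin{proof}
Denote the supremum by $A^p$ and assume that it is finite. By H\"older's inequality, $|f(x)|\le A\|f|_{\mathfrak T}\|_q$ whenever $f\in B^q_\pi$ vanishes on $\mathfrak J_x$.

Apply Lemma \ref{local} with $\varepsilon=1/m$ and $R=m$ to obtain $y_m$ and $\omega_m$. Along a subsequence, $\omega_m\to\omega\in\Omega$, and the sets $\mathfrak T-y_m$ and $I_m:=\mathfrak J_{y_m}-y_m$ converge locally to sets $\mathfrak T'$ and $I\subset\mathfrak T'$. Then $\#I\le2N$, and $\omega$ vanishes on $\mathfrak T'$. We claim that
\begin{equation}\label{limit}
|f(0)|\le A\|f|_{\mathfrak T'}\|_q\qquad\big(f\in B^q_\pi,\ f|_I=0\big).
\end{equation}
Since $f$ tends to zero at infinity, its values on $I_m$ tend to zero. Put
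\[
f_m(z)=f(z)-\sum_{s\in I_m}f(s)\,\sinc^{2N}\Big(\frac{z-s}{2N}\Big)
\prod_{s'\in I_m\setminus\{s\}}\frac{z-s'}{s-s'},
\]
the sum being empty if $N=0$. Then $f_m$ vanishes on $I_m$, and $f_m\to f$ in $B^q_\pi$ because $\mathfrak T$ is separated. The Plancherel--P\'olya inequality gives $\sum_n\max_{[n,n+1]}|f|^q<\infty$, and hence $\|f_m|_{\mathfrak T-y_m}\|_q\to\|f|_{\mathfrak T'}\|_q$. Passing to the limit proves \eqref{limit}.

By \eqref{limit} the set $\mathfrak T'$ is nonempty, so $\omega$ is nonconstant. If $\omega$ had a multiple zero $t$, or a zero $t\notin\mathfrak T'$, then $f=\omega/(z-t)$ would violate \eqref{limit}. So the zeros of $\omega$ are simple and form the set $\mathfrak T'$. Apply \eqref{limit} to finite linear combinations of the functions $\omega(z)/\big(\omega'(t)(z-t)\big)$, $t\in\mathfrak T'\setminus I$. By the duality of $\ell^p$ and $\ell^q$,
\[
A^p\ge\sum_{t\in\mathfrak T'\setminus I}|t\,\omega'(t)|^{-p}.
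\]

Let $t_j$ and $t_{-j}$ be the $j$th positive and the $j$th negative point of $\mathfrak T'\setminus I$. In the notation of Lemma \ref{pick}, $t_j=x_k$ and $t_{-j}=x_l$ with $0<k-l\le2N+2j-1$. Since $|t_jt_{-j}|\le(t_j-t_{-j})^2/4$, Lemma \ref{pick} a) gives
\[
|t_j\,\omega'(t_j)|\cdot|t_{-j}\,\omega'(t_{-j})|\le\pi^2\big(N+j-\tfrac12\big)^2 .
\]
By the arithmetic--geometric mean inequality, this pair contributes at least $2\big(\pi(N+j-\frac12)\big)^{-p}$ to the sum. Summing over $j$ proves \eqref{lp}.

For $N\ge1$ the case of equality is \eqref{OP}. Let $N=0$ and $p\le2$. For $0\le x\le1/2$, arrange the numbers $\sinc^2(x-n)$, whose sum is $1$, in decreasing order. Every tail of this sequence is largest at $x=1/2$. After an even number of terms, this is \eqref{OP} with exponent $2$. After $2m+1$ terms, the tail is
\[
\pi^{-2}\sin^2(\pi x)\sum_{|n|>m}(x-n)^{-2},
\]
which increases on $[0,1/2]$. Since $u^{p/2}$ is concave, the majorization inequality shows that $\sum_n|\sinc(x-n)|^p$ is largest at $x=1/2$. Its value there is $2(2/\pi)^p\lambda(p;0)$.
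\end{proof}

\section{\bf Final remarks}

\noindent{\sf A.} By dilation, Theorem \ref{main} says that $h\Z$ is optimal for $B^2_\sigma$ among the sets of lower density at most $1/h$, whenever $h\sigma\le\pi$. Some restriction on $\sigma$ is necessary. For $\sigma=2\pi$ the reproducing kernel at $1/2$ vanishes on $\Z$, so $E_{2,2\pi}(\Z,N)=\sqrt2$, the error of using no samples. The set $2\Z$ with double nodes has a strictly smaller error, because the kernel and its derivative have no common zero.

\medskip
\noindent{\sf B.} For $\sigma=\pi$ we have $\Phi_N^p=2^{p+1}\lambda(p;N)$. By \eqref{lower} and \eqref{g1}, the one-dimensional upper bound in \cite[Theorem 5]{OP} is therefore optimal up to a factor depending only on $q$, among all methods using $2N$ samples from any set with $D^-\le1$.

\medskip
\noindent{\sf C.} The following questions are not settled here.
\begin{enumerate}
\item Can one take $c_q=1$ in Theorem \ref{main} for some or all $q\ne2$? Theorem \ref{rearr} is exact for every $p$, but our passage between function norms and sequence norms is exact only for $q=2$.
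\item Is $\Z$ exactly optimal in $B^2_\sigma$ for every odd number of samples?
\item Which sets are optimal in $\R^d$ when no product structure is imposed?
\end{enumerate}

\end{document}
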